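# Optimal Differential Privacy of Network Parameters over an Unlimited Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing the outputs of a graph filter exposes the graph shift operator (GSO) to system identification. Campbell et al. showed that differentially private (DP) Gaussian inputs also protect the GSO, with a budget that grows like $Tn$ for $T$ samples on $n$ nodes. We show that every nondegenerate Gaussian input pays a budget linear in $T$, and that this growth can be removed. Multiplying all inputs by one random matrix gives pure DP for every horizon, at any prescribed relative mean square error $\nu$. A second, layered matrix gives $(\epsilon,\delta)$-DP without the usual factor $\sqrt{\ln(1/\delta)}$. For the diffusion filter with coefficient $a$ and $T\ge n$, we prove that the optimal budget in the high-privacy regime is $\Theta(a\sqrt{n(1+1/\nu)})$, for $\delta$ as small as $\exp(-n^{1/5})$. For $\delta=0$ and $\nu\ge1$ it is $\Theta(an)$.

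**Index Terms:** Graph Filters, System Identification, Differential Privacy, Random Matrices

## 1. Introduction

System identification (SI) recovers the parameters of a system from its response to an excitation. For a network on $n$ nodes, the basic linear model is the graph filter
$$y_t=H(S)u_t,\qquad t=1,\dots,T. \tag{1}$$
Here the GSO $S$ is an adjacency or Laplacian matrix, and $H(S)=h(S)$ for a scalar response $h$. An operator who publishes the states $y_t$ but keeps the network confidential needs SI to fail, however many samples are published.

### 1.1. Network Identification from Graph Signals

Withholding the inputs is not enough, because output statistics can reveal the topology [2, 3]. Katewa et al. [4] therefore perturb the measurements, and Bottegal et al. [5] design input and output noise to hide an impulse response. We use the following notion of protection.

**Definition 1.** A release $Y_S$ is $(\epsilon,\delta)$-DP with respect to (w.r.t.) $S$ if, for all adjacent $S,S'$ and all events $\mathcal B$,
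$$\Pr[Y_S\in\mathcal B]\le e^\epsilon\Pr[Y_{S'}\in\mathcal B]+\delta. \tag{2}$$
The case $\delta=0$ is called pure DP.

Campbell et al. [1] asked whether randomness in the inputs alone can give (2). Their Theorem 2 gives a bound for Gaussian inputs whose leading term is proportional to $Tn$. The approach was extended to AC power flow in [6, 7], and the latest bound [7] still contains a term linear in $T$.

We ask what the best input distribution achieves. Theorem 1 sharpens the Gaussian bound and shows that no covariance design removes the horizon. Theorem 2 removes it with non-Gaussian inputs. Our main results are Theorem 3, which also removes the factor $\sqrt{\ln(1/\delta)}$, and Theorem 4, which gives matching lower bounds.

Several ingredients come from earlier work. The upper bound in Theorem 1 is a Gaussian calculation of the kind found in [8, 9]. Multiplicative masks were used for private covariance estimation by Ashtiani and Liaw [10] and Kothari et al. [11], and in Wishart form in [9]. These are the closest precursors of Theorem 2. Their guarantees need $\delta>0$ and deteriorate with $\ln(1/\delta)$. The increasingly sparse layers in Theorem 3 resemble the iterated error corrections of Ghazi et al. [12]. Theorem 4 quantifies Furstenberg's principle that a sufficiently large matrix group preserves no probability measure on projective space [13].

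#### 1.1.1. Application domain

In linearized power flow, $u_t$ contains injections and $y_t$ contains voltage angles. Our mechanisms modify the already private injections before the simulation is run. Customer privacy is preserved by post-processing, and the published angles solve the true network equations for the modified injections. The party that prepares the inputs does not need to know the grid.

## 2. Problem Formulation

Graphs are undirected. As in [1], two admissible GSOs are adjacent if they differ in one edge and $\|S-S'\|_2\le\Delta_S$. Stacking (1) gives $Y=H(S)U$ with $U\in\mathbb R^{n\times T}$, where the law of $U$ does not depend on $S$. A randomized map $M\mapsto U$ has *distortion* at most $\nu$ if $\mathbb E\|U-M\|_F^2\le\nu\|M\|_F^2$ for every $M$.

Until Section 3.1, filters are invertible. For adjacent GSOs put
$$R=H(S')^{-1}H(S).$$
Distinguishing the two releases is equivalent to distinguishing $RU$ from $U$. For the upper bounds we assume $\|R-I\|_2<1$, so that $\log R$ is defined by its power series. Let $\rho_2,\rho_F,\rho_*,\rho_1$ bound the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms of both $R-I$ and $\log R$, over all adjacent pairs.

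The hypotheses of [1] are $\|H(S)-H(S')\|_2\le\kappa\Delta_S$ and that all singular values of $H(S)$ lie in $[\gamma,\Gamma]$. If also $\kappa\Delta_S<\gamma$, we may take
$$\rho_2=\frac{\kappa\Delta_S}{\gamma-\kappa\Delta_S},\qquad \rho_F=\sqrt r\,\rho_2,\qquad \rho_*=r\rho_2,$$
where $r\le n$ bounds the rank of $H(S)-H(S')$.

Our running example is the *diffusion filter*, with edge weights in $[0,1]$, $0<a\le1/50$, and any change of one weight allowed. It has two forms:

- $H=(I-aS)^{-1}$, with $S$ an adjacency matrix of maximum degree at most $1/(2a)$;
- $H=(I+aS)^{-1}$, with $S$ a Laplacian.

In both, $R-I=\pm a(S'-S)H(S)$. The matrix $H(S)$ is nonnegative, with row sums at most $2$ and $1$ respectively. So $R-I$ has entrywise $\ell_1$ norm at most $4a$. This norm is submultiplicative and dominates the other three, so all four sensitivities may be taken to be $5a$.

A bound $D_\alpha$ on the order-$\alpha$ Rényi divergence gives (2) with $\epsilon=D_\alpha+\ln(1/\delta)/(\alpha-1)$ [14]. For $\operatorname{vec}U\sim\mathcal N(\operatorname{vec}M,\Sigma)$, put $q=\Gamma^2\lambda_{\max}(\Sigma)/(\gamma^2\lambda_{\min}(\Sigma))$. The bound of [1, Theorem 2] is a nonnegative term in $M$ plus
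$$\frac{Tn}{2(\alpha-1)}\ln\frac{q^\alpha}{\alpha-(\alpha-1)q}\ \ge\ Tn\ln q. \tag{3}$$
(We read the printed factor $\omega^{-\alpha}$ as $\omega^{\alpha}$, as scale invariance requires.)

Throughout, $c$ and $C$ denote positive absolute constants.

## 3. Analysis

We begin with a criterion for a general random invertible matrix $G$. Densities of such matrices are taken w.r.t. the invariant measure $dX/|\det X|^n$. If $G$ has density $f$, then $e^{tA}G$ has density $f_t(X)=f(e^{-tA}X)$. Define the score
$$s_A(X)=\frac{d}{dt}\ln f(e^{tA}X)\Big|_{t=0},$$
which is linear in $A$.

**Lemma 1.** *Let $f$ be smooth and positive, with each $s_A$ bounded.*

*(a) If $\mathbb E(|s_A(G)|-\epsilon)_+\le\epsilon\delta_0$, then for every event $\mathcal B$,*
$$\Pr[e^AG\in\mathcal B]\le e^\epsilon\Pr[G\in\mathcal B]+(e^\epsilon-1)\delta_0.$$

*(b) If $\frac{d^2}{dt^2}\ln f(e^{tA}X)\ge-2\xi\|A\|_F^2$ everywhere, then*
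$$D_\alpha(e^AG\,\|\,G)\le\alpha\xi\|A\|_F^2,\qquad \mathbb E\,e^{s_A(G)}\le e^{\xi\|A\|_F^2}.$$

*Proof.* (a) Let $p(t)=\Pr[e^{tA}G\in\mathcal B]$. Then
$$p'(t)=-\mathbb E\big[s_A(G)\mathbf 1\{e^{tA}G\in\mathcal B\}\big]\le\epsilon(p(t)+\delta_0),$$
so $p(1)+\delta_0\le e^\epsilon(p(0)+\delta_0)$.

(b) The function $\ln f_t+\xi\|A\|_F^2t^2$ is convex in $t$. Comparing its values at $0,1,\alpha$ gives
$$f_1^\alpha f_0^{1-\alpha}\le e^{\alpha(\alpha-1)\xi\|A\|_F^2}f_\alpha,$$
and integrating proves the first claim. Its tangent at $0$ gives
$$\ln f(e^AX)\ge\ln f(X)+s_A(X)-\xi\|A\|_F^2. \tag{4}$$
Exponentiating and integrating proves the second. ∎

Before using the lemma, we examine what Gaussian inputs can achieve.

**Theorem 1.** *Let $\operatorname{vec}U\sim\mathcal N(\operatorname{vec}M,\Sigma)$, where $\Sigma_T\otimes I_n\preceq\Sigma\preceq\chi\,\Sigma_T\otimes I_n$ for some $\Sigma_T\succ0$. Put $b=\sqrt\chi\rho_2$ and $\eta=2b+b^2$. For $1<\alpha<1/\eta$,*
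$$D_\alpha(RU\,\|\,U)\le\frac{\alpha\rho_F^2}{1-\alpha\eta}\Big[(1+b/2)^2\chi T+\tfrac12\|M\Sigma_T^{-1/2}\|_2^2\Big]. \tag{5}$$
*Conversely, for every $M$ and $\Sigma\succ0$, an $(\epsilon,\delta)$-DP release satisfies*
$$\epsilon\ge T\sum_{i=1}^n\ln\cosh\big(\ln|\lambda_i(R)|\big)+2\ln(1-\delta). \tag{6}$$

*Proof.* After whitening, the two laws are $\mathcal N(d,FF^\top)$ and $\mathcal N(0,I)$, where
$$F=\Sigma^{-1/2}(I_T\otimes R)\Sigma^{1/2},\qquad d=\Sigma^{-1/2}\operatorname{vec}((R-I)M).$$
Since $\Sigma_T\otimes I$ commutes with $I\otimes R$, the assumption on $\Sigma$ gives
$$\|F-I\|_2\le b,\qquad \|F-I\|_F^2\le\chi T\rho_F^2,\qquad \|d\|\le\rho_F\|M\Sigma_T^{-1/2}\|_2.$$
The eigenvalues $x_i$ of $FF^\top-I$ thus satisfy $|x_i|\le\eta$ and $\sum x_i^2\le(2+b)^2\chi T\rho_F^2$. In their eigenbasis, with $\beta=\alpha-1$, the Gaussian Rényi formula [15] reads
$$D_\alpha=\sum_i\Big[\varphi(x_i)+\frac{\alpha d_i^2}{2(1-\beta x_i)}\Big],\qquad \varphi(x)=-\frac{\ln(1+x)}2-\frac{\ln(1-\beta x)}{2\beta}.$$
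We have $\varphi'(x)=\alpha x/[2(1+x)(1-\beta x)]$. Hence $\varphi(x)\le\alpha x^2/[4(1-\alpha\eta)]$ for $|x|\le\eta$, which proves (5).

For (6), let $p,p'$ be the two densities. Privacy implies
$$\int\sqrt{pp'}\ge e^{-\epsilon/2}\int\min(p,e^\epsilon p')\ge e^{-\epsilon/2}(1-\delta).$$
The Gaussian formula of order $1/2$ gives $\int\sqrt{pp'}\le\prod_i(\cosh\ln\sigma_i(F))^{-1/2}$. By Weyl's theorem [16], $(\ln\sigma_i(F))_i$ majorizes $(\ln|\lambda_i(F)|)_i$. The claim follows because $\ln\cosh$ is convex and $F$ is similar to $I_T\otimes R$. ∎

Unlike (3), the bound (5) has no explicit factor $n$ and vanishes with $\Delta_S$. Purely temporal correlation has $\chi=1$. However, (6) shows that no choice of $\Sigma$ prevents linear growth in $T$.

We therefore draw one random matrix and apply it to every input. Let $Z$ be an $n\times n$ standard Gaussian matrix. Let $\Psi$ be an independent $n\times n$ standard Wishart matrix with $2n+1$ degrees of freedom. For $\nu>0$, set
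$$G=I+\sqrt\nu\,\Psi^{-1/2}Z,\qquad \xi=(2n+1)(1+1/\nu). \tag{7}$$

**Theorem 2.** *The map $\tilde U\mapsto G\tilde U$ is unbiased and has distortion $\nu$. For every $T$ and every input $\tilde U$ independent of $G$, the release $H(S)G\tilde U$ is $(\epsilon,0)$-DP w.r.t. $S$ with*
$$\epsilon=(2n+1)\sqrt{1+1/\nu}\;\rho_*.$$
*It also satisfies $D_\alpha\le\alpha\xi\rho_F^2$ for all $\alpha>1$. Both guarantees hold even if the adversary knows $\tilde U$.*

*Proof.* The matrix $W=\Psi^{-1/2}Z$ has the matrix $t$ law, with Lebesgue density proportional to $\det(I+W^\top W)^{-(3n+1)/2}$, and $\mathbb E\Psi^{-1}=I/n$ [17]. So $Wu$ has mean zero and covariance $\|u\|^2I/n$. This proves the first statement.

Fix $A$ and an invertible $X$, and define
$$\Phi_t=\begin{pmatrix}I\\(e^{tA}X-I)/\sqrt\nu\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}0&0\\A/\sqrt\nu&A\end{pmatrix}.$$
Then $\dot\Phi_t=\mathcal A\Phi_t$ and $\operatorname{tr}\mathcal A=\operatorname{tr}A$. The nonzero singular values of $\mathcal A$ are those of $A$ times $\sqrt{1+1/\nu}$. The density $f$ of $G$ satisfies
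$$\ln f(e^{tA}X)=\text{const}+tn\operatorname{tr}A-\tfrac{3n+1}2\ln\det(\Phi_t^\top\Phi_t).$$
Let $P$ be the orthogonal projector onto the column span of $\Phi_t$. The first derivative in $t$ is $\operatorname{tr}[(nI-(3n+1)P)\mathcal A]$, so
$$|s_A|\le(2n+1)\sqrt{1+1/\nu}\,\|A\|_*. \tag{8}$$

Next, $\dot P=P^\perp\mathcal AP+(P^\perp\mathcal AP)^\top$. With $x=\|P^\perp\mathcal AP\|_F$ and $y=\|P\mathcal AP^\perp\|_F$,
$$\operatorname{tr}(\dot P\mathcal A)\le xy+x^2\le\tfrac54(x^2+y^2)\le\tfrac54\|\mathcal A\|_F^2.$$
The second derivative is therefore at least $-\frac54(3n+1)\|\mathcal A\|_F^2\ge-2\xi\|A\|_F^2$.

Apply Lemma 1 with $A=\log R$ and $\delta_0=0$. The two releases are the images of $RG$ and $G$ under the same map $X\mapsto H(S')X\tilde U$, so they inherit its conclusions. ∎

For the Gaussian input of [1], put $\mathrm{SNR}=\|M\|_F^2/\operatorname{tr}\Sigma$ and $\nu=1/(1+\mathrm{SNR})$. Mixing then doubles the mean square error of the input and gives pure DP with $\epsilon=(2n+1)\rho_*\sqrt{2+\mathrm{SNR}}$. Neither $T$ nor the condition number of $\Sigma$ appears.

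For $\delta>0$ and $\nu\le1$, Theorem 2 gives a budget of order $\rho_F\sqrt{n\ln(1/\delta)/\nu}$ when this quantity is small. The logarithm comes from the tails of the score. Adding Laplace-type noise to each entry of the mask would control those tails if matrices commuted. Since they do not, a commutator remains. We absorb it with a sparser layer of noise, and repeat.

**Theorem 3.** *For $0<\nu\le1$ there is a random invertible matrix $G^\sharp$, whose law depends only on $n$ and $\nu$, with distortion at most $3\nu$ and the following property. For every $T$ and every $\tilde U$ independent of $G^\sharp$, the release $H(S)G^\sharp\tilde U$ is $(\epsilon,\delta)$-DP w.r.t. $S$ with*
$$\epsilon=C\rho_1\sqrt{n/\nu},\qquad \delta=(e^\epsilon-1)\exp(-n^{1/5}).$$

*Proof.* For bounded $n$, Theorem 2 suffices after enlarging $C$. We may therefore assume that $n$ exceeds a large absolute constant.

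*Step 1: construction.* Put $\mu=\sqrt{n/\nu}$, so that $\xi\le6\mu^2$. Let $J=\lceil\log_2\ln n\rceil$, so that $\ln n\le2^J\le2\ln n$. For $1\le l\le J$ set
$$\sigma_l=4^l/\mu,\qquad \lambda_l=2^l\lambda,\qquad b_l=\sqrt\nu\,(e^{-2^l}+n^{-1/8}),$$
where $\lambda\ge2$ is an absolute constant chosen below. For large $n$ we have $\sigma_l\le\sqrt\nu\,n^{-1/8}$ and $\sum_lb_l\le\sqrt\nu/5$.

Let $\mathbf W=(W_1,\dots,W_J)$ consist of $n\times n$ matrices with all entries independent. An entry $w$ of $W_l$ equals $j\sigma_l$ with probability proportional to $e^{-\lambda_l|j|}$, for $j\in\mathbb Z$. Write $\pi$ for the mass function of $\mathbf W$, and let
$$\mathcal W=\{\mathbf W:\|W_l\|_2\le b_l\text{ for all }l\}.$$
Draw $\mathbf W$ from $\pi$ conditioned on $\mathcal W$, independently of the matrix $G$ in (7). Set
$$N=N(\mathbf W)=(I+W_1)\cdots(I+W_J),\qquad G^\sharp=N^{-1}G.$$
On $\mathcal W$, every subproduct of $N$ has norm at most $2$, and $\|N-I\|_2\le\sqrt\nu/4$. Hence $\|N^{-1}\|_2\le4/3$ and $\|N^{-1}-I\|_2\le\sqrt\nu/3$. The distortion is at most $(4/3+1/3)^2\nu\le3\nu$.

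*Step 2: the conditioning is negligible.* We use two facts about an $n\times n$ matrix $W$ with i.i.d. centered entries $w$.

- Latała's bound [18] gives $\mathbb E\|W\|_2\le C\sqrt n\,(\mathbb Ew^4)^{1/4}$.
- If $|w|\le t$, Talagrand's convex concentration inequality [19] gives $\Pr[\|W\|_2>2\mathbb E\|W\|_2+u]\le2e^{-u^2/(16t^2)}$.

Take $t=\sqrt\nu\,n^{-1/4}$ and $u=\sqrt\nu\,n^{-1/8}$. An entry of $W_l$ exceeds $t$ in absolute value with probability at most $2e^{-\lambda_lt/\sigma_l}\le2e^{-n^{1/4}/\ln n}$. Replace such entries by zero. Since $\mathbb Ew^4\le C\sigma_l^4e^{-\lambda_l}$, the truncated matrix has expected norm at most $C\sqrt\nu\,4^le^{-\lambda_l/4}$. Choose $\lambda$ so that this is at most $\frac12\sqrt\nu\,e^{-2^l}$ for all $l$. Then
$$1-\pi(\mathcal W)\le J\big(2n^2e^{-n^{1/4}/\ln n}+2e^{-n^{1/4}/16}\big)\le e^{-2n^{1/5}}.$$

The density of $G^\sharp$ is $g/\pi(\mathcal W)$, where
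$$g(X)=\sum_{\mathbf W\in\mathcal W}\pi(\mathbf W)f(N(\mathbf W)X).$$
Let $\bar g$ be the same sum over all $\mathbf W$ with $N(\mathbf W)$ invertible, and put $\zeta=\bar g(G^\sharp)/g(G^\sharp)-1\ge0$. Since $\int\bar g\le1$,
$$\mathbb E\zeta\le2e^{-2n^{1/5}}. \tag{9}$$

*Step 3: two rules for conditional scores.* Let $s$ be the score of $G$. For a matrix-valued function $B=B(\mathbf W)$, define
$$[B]=\mathbb E\big[s_{BN^{-1}}(G)\,\big|\,G^\sharp\big],$$
which is linear in $B$. Because $Ne^{tA}=e^{tNAN^{-1}}N$, the score of $G^\sharp$ is $s^\sharp_A(G^\sharp)=[NA]$. It is bounded, by (8).

*Rule I.* If $\|B\|_F\le\theta$ on $\mathcal W$, then $\mathbb Ee^{t[B]}\le e^{2\xi\theta^2t^2}$ for all real $t$.

This follows from conditional Jensen, the independence of $G$ and $\mathbf W$, Lemma 1(b), and $\|N^{-1}\|_2^2\le2$.

*Rule II.* Let $\mathbf V$ be a fixed lattice shift with $\pi(\mathbf W+\mathbf V)\ge e^{-L}\pi(\mathbf W)$. Suppose that $B=N(\mathbf W+\mathbf V)-N(\mathbf W)$ satisfies $\|B\|_F\le\theta\le1/4$ on $\mathcal W$. Then
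$$[B]\le L+10\xi\theta^2+\zeta.$$

To prove this, note that $\|K\|_2\le1/2$ implies $\|\log(I+K)\|_F\le2\|K\|_F$ and $\|\log(I+K)-K\|_*\le\|K\|_F^2$. The coefficient in (8) is at most $\xi$, so (4) gives
$$\ln f((I+K)G)\ge\ln f(G)+s_K(G)-5\xi\|K\|_F^2. \tag{10}$$
Given $G^\sharp=X$, the mass function of $\mathbf W$ on $\mathcal W$ is $\pi(\mathbf W)f(N(\mathbf W)X)/g(X)$. Hence the ratio
$$\frac{\pi(\mathbf W+\mathbf V)\,f(N(\mathbf W+\mathbf V)X)}{\pi(\mathbf W)\,f(N(\mathbf W)X)}$$
has conditional mean at most $1+\zeta$. By Jensen's inequality, its logarithm has conditional mean at most $\zeta$. By (10) with $K=BN^{-1}$, that logarithm is at least $-L+s_{BN^{-1}}(G)-10\xi\theta^2$. Rule II follows.

*Step 4: telescoping.* Fix $E=e_ie_j^\top$, where $i=j$ is allowed. Let $B_l$ be the product $N$ with its $l$-th factor replaced by $E$. Then
$$s_E^\sharp=[B_1]+\sum_{l=2}^J[B_l-B_{l-1}]+[NE-B_J]. \tag{11}$$
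Shifting $W_1$ by $\pm\sigma_1E$ changes $N$ by $\pm\sigma_1B_1$. Rule II, used with both signs, gives
$$|[B_1]|\le\lambda_1/\sigma_1+40\xi\sigma_1+\zeta/\sigma_1.$$

For $l\ge2$, shift $W_l$ by $\pm\sigma_lE$ and $W_{l-1}$ by $\mp\sigma_lE$. The second shift is four lattice steps, so $L=\lambda_l+4\lambda_{l-1}=3\lambda_l$. The change in $N$ is
$$\pm\sigma_l(B_l-B_{l-1})-\sigma_l^2F_l,$$
where $F_l$ is $N$ with both factors replaced by $E$. In $B_l-B_{l-1}$, those two factors combine to
$$(I+W_{l-1})E-E(I+W_l)=W_{l-1}E-EW_l.$$
So the change has Frobenius norm at most $2\sigma_l(2b_{l-1}+\sigma_l)\le6\sigma_lb_{l-1}$. Rule II gives
$$|[B_l-B_{l-1}]|\le3\lambda_l/\sigma_l+360\,\xi\sigma_lb_{l-1}^2+\zeta/\sigma_l+|[\sigma_lF_l]|.$$

The parameters satisfy $\xi\sigma_1\le24\mu$ and
$$\sum_l\frac{\lambda_l}{\sigma_l}\le\lambda\mu,\qquad \sum_l\frac1{\sigma_l}\le\mu,\qquad \sum_{l\ge2}\xi\sigma_lb_{l-1}^2\le12\mu\sum_{l\le J}4^l\big(e^{-2^l}+n^{-1/4}\big)\le C\mu.$$
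Thus (11) yields, for an absolute constant $C_1$,
$$|s_E^\sharp|\le C_1\mu+\mu\zeta+\sum_{l=2}^J|[\sigma_lF_l]|+|[NE-B_J]|.$$

Here $NE-B_J=(I+W_1)\cdots(I+W_{J-1})W_JE$ and $b_J\le2n^{-1/8}$. So each of the $J$ remaining brackets has an argument $B$ with $\|B\|_F\le4n^{-1/8}$. Rule I and Chernoff's bound give
$$\mathbb E\big(|[B]|-\mu/J\big)_+\le C\mu\exp(-cn^{1/4}/J^2).$$
Put $C_2=C_1+1$. Together with (9), for large $n$,
$$\mathbb E\big(|s_E^\sharp|-C_2\mu\big)_+\le C_2\mu\,e^{-n^{1/5}}.$$

Finally, expand $A=\log R$ in the matrices $e_ie_j^\top$. Since $\sum|A_{ij}|\le\rho_1$, we get $\mathbb E(|s_A^\sharp|-\epsilon)_+\le\epsilon\,e^{-n^{1/5}}$ with $\epsilon=C_2\mu\rho_1$. Lemma 1(a) and post-processing finish the proof. ∎

The next theorem shows that these rates are necessary. It concerns one fixed filter and actual single-edge changes. Its first two parts place no limit on the noise power.

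**Theorem 4.** *Let $n\ge16$. Suppose that all graphs with at most two edges, of weights in $[0,w]$, are admissible, and that deleting such an edge gives an adjacent graph. Let $h$ be continuous and positive on their spectra. Put $\tau=|\ln(h(w)/h(-w))|$ for adjacency matrices and $\tau=|\ln(h(0)/h(2w))|$ for Laplacians, and assume $0<\tau\le1/20$. Let $H(S)U$ be $(\epsilon,\delta)$-DP.*

*(a) If $U$ has a density, or has rank $n$ almost surely, then $\epsilon^2+\delta\ge c\min\{1,\tau^2n,\tau^2T\}$.*

*(b) Under the same condition, $\delta=0$ implies $\epsilon\ge\tau\lfloor n/2\rfloor/4$.*

*(c) There is an $M$ for which $\mathbb E\|U-M\|_F^2\le\nu\|M\|_F^2$ and $0<\nu\le1/200$ imply $\epsilon+\delta\ge c\min\{1,\tau\sqrt{n/\nu}\}$.*

*Proof.* Choose $p\le n/2$ disjoint pairs of nodes $(i,i')$, and put $v_i=(e_i-e_{i'})/\sqrt2$. For $i\ne j$, let $S$ have edges $ij,i'j'$ and let $S'$ have edges $ij',i'j$, all of weight $w$. These graphs are four adjacency steps apart.

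Let $\Pi,\Pi'$ be the permutation matrices of the two matchings on these four nodes. There the two filters are the same scalar multiple of $\exp(\pm\tau\Pi/2)$ and $\exp(\pm\tau\Pi'/2)$, with a common sign. Elsewhere they agree. The matrices $\Pi,\Pi'$ commute, and $\Pi-\Pi'=2(v_iv_j^\top+v_jv_i^\top)$. After exchanging $S,S'$ if necessary,
$$H(S')^{-1}H(S)=\exp\big(\tau(v_iv_j^\top+v_jv_i^\top)\big).$$
Let $X$ be the $p\times T$ matrix with rows $v_i^\top U$, and let $g_{ij}=\exp(\tau(e_ie_j^\top+e_je_i^\top))$. We have shown:

($\ast$) The pair $(g_{ij}X,X)$ is a common post-processing of two releases that are four adjacency steps apart.

If $U$ has rank $n$, multiplying it on the right by an independent $T\times T$ Gaussian matrix gives it a density. This is a post-processing of the release, so in (a) and (b) we may assume that $U$ has a density.

*Part (a).* Take $p=\min\{\lfloor n/2\rfloor,\lfloor1/(20\tau^2)\rfloor\}\ge8$ and $k=\min\{T,\lfloor p/4\rfloor\}$. Let $V$ be the span of the first $k$ columns of $X$. It has a density $f_V$ w.r.t. the uniform law on $k$-dimensional subspaces of $\mathbb R^p$. For $\det g=1$ and a subspace $x$ with orthonormal basis $Q$, put
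$$\Lambda_g(x)=\tfrac p2\ln\det(Q^\top g^\top gQ).$$
The map $x\mapsto gx$ has Jacobian $e^{-\Lambda_g(x)}$, by the matrix angular Gaussian formula [20]. In particular, $\Lambda_g(g^{-1}x)=-\Lambda_{g^{-1}}(x)$.

Fix $g=g_{ij}$. Write $f'$ for the density of $g^{-1}V$, and put $\mathsf H_{ij}^2=\int(\sqrt{f_V}-\sqrt{f'})^2$ and $\Lambda^\pm=\Lambda_{g^{\pm1}}(V)$. Let $\phi$ clip its argument to $[-1,1]$. Since $\phi$ is odd, Cauchy–Schwarz gives
$$\mathbb E[\phi(\Lambda^+)+\phi(\Lambda^-)]=\int(f_V-f')\,\phi(\Lambda_g)\le\mathsf H_{ij}\sqrt{2\,\mathbb E[(\Lambda^+)^2+(\Lambda^-)^2]}. \tag{12}$$

We estimate both sides for each value of $V$. Let $P$ be the projector onto $V$. Put $y=P_{ij}\in[-\frac12,\frac12]$ and $\beta=P_{ii}+P_{jj}-2P_{ii}P_{jj}\in[0,1]$. Reducing to a $2\times2$ determinant gives
$$\Lambda^\pm=\tfrac p2\ln(1+z^\pm),\qquad z^\pm=\pm2y\sinh2\tau+(\beta+2y^2)(\cosh2\tau-1).$$
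For $\tau\le1/20$,
$$|z^\pm|\le4.11\tau|y|+2.01\tau^2\beta\le0.11,\qquad (1+z^+)(1+z^-)\ge(1+4\tau^2\beta)(1-8.1\tau^2y^2).$$
Taking logarithms,
$$|\Lambda^\pm|\le p(2.4\tau|y|+1.2\tau^2\beta),\qquad \Lambda^++\Lambda^-\ge p\tau^2(1.9\beta-5y^2). \tag{13}$$

Sums below run over ordered pairs $i\ne j$. Because $P$ is a projector of rank $k$,
$$\sum y^2\le k,\qquad 2k(p-1-k)\le\sum\beta\le2pk.$$
Call a pair *bad* if $|y|>1/(3p\tau)$. The off-diagonal squares in row $i$ sum to $P_{ii}(1-P_{ii})\le1/4$. Each row therefore has at most $9p^2\tau^2/4\le p/8$ bad pairs. As $\beta\le P_{ii}+P_{jj}$, bad pairs contribute at most $pk/4$ to $\sum\beta$.

For the other pairs, (13) gives $|\Lambda^\pm|<1$, so clipping has no effect. For any pair, $\phi(\Lambda^+)+\phi(\Lambda^-)$ equals $\Lambda^++\Lambda^-$ times a number in $[0,1]$, so it is at least $-5p\tau^2y^2$. Using $k\le p/4$, $p\ge8$ and $p\tau^2\le1/20$, we obtain
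$$\sum[\phi(\Lambda^+)+\phi(\Lambda^-)]\ge p\tau^2k\,[1.9(1.25p-2)-5]\ge p^2\tau^2k,$$
$$\sum[(\Lambda^+)^2+(\Lambda^-)^2]\le2p^2\sum(11.6\tau^2y^2+2.9\tau^4\beta)\le24p^2\tau^2k.$$
Summing (12) and applying Cauchy–Schwarz again gives $\max\mathsf H_{ij}^2\ge\tau^2k/48$. By ($\ast$) and the triangle inequality, some pair of adjacent releases has squared Hellinger distance $\mathsf H^2\ge\tau^2k/768$.

By [21], any two laws satisfying (2) in both orders are a post-processing of
$$\Big(\delta,\ \tfrac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \tfrac{1-\delta}{1+e^\epsilon},\ 0\Big)$$
and its reversal. Hence $\mathsf H^2\le2-2(1-\delta)/\cosh(\epsilon/2)\le\epsilon^2/4+2\delta$. Since $k\ge c\min\{T,n,\tau^{-2}\}$, part (a) follows.

*Part (b).* Take $p=\lfloor n/2\rfloor$. Let $m$ be the law of the line spanned by the first column of $X$, and let $m_0$ be the uniform law on lines. Varying the edge weight in ($\ast$) shows that $gm\le e^{4\epsilon}m$ for every $g$ in the compact symmetric set
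$$\mathcal K=\{\exp(t(e_ie_j^\top+e_je_i^\top)):|t|\le\tau,\ i\ne j\}.$$
Commutators of these generators give every $e_ie_j^\top-e_je_i^\top$. The Lie algebra they generate is thus $\mathfrak{sl}_p$, and $\mathcal K$ generates $SL_p(\mathbb R)$. By Baire's theorem some power of $\mathcal K$ has nonempty interior, so a larger power contains the compact group $SO(p)$.

Averaging over $SO(p)$ gives $L^{-1}m_0\le m\le Lm_0$ for some finite $L$. Therefore $g_{12}^{\,l}m_0\le L^2e^{4l\epsilon}m_0$ for every $l\ge1$. By the Jacobian formula, $g_{12}^{\,l}m_0$ has a continuous density with maximum $e^{lp\tau}$. Letting $l\to\infty$ gives $4\epsilon\ge p\tau$.

*Part (c).* Take $p=\lfloor n/2\rfloor$, and let every column of $M$ be $v_1$. Some column $x$ of $X$ satisfies $\mathbb E\|x-e_1\|^2\le\nu$. So $\mathbb Ex_j^2\le\sigma^2:=\nu/(p-1)$ for some $j\ne1$, and
$$\Pr[|x_j|>4\sigma]\le1/16,\qquad \Pr[x_1<1/2]\le1/50.$$
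Put $l=\lceil20\sigma/\tau\rceil$. Since $\sigma<0.027$, we have $\tanh(l\tau)>16\sigma$. Outside the two events above,
$$(g_{1j}^{\,l}x)_j=\cosh(l\tau)\,\big(x_j+x_1\tanh(l\tau)\big)>4\sigma.$$
Thus $x$ and $g_{1j}^{\,l}x$ are at total variation distance at least $3/4$. Adjacent releases are at distance at most $\epsilon+\delta$. By ($\ast$) and the triangle inequality, $4l(\epsilon+\delta)\ge3/4$, which proves (c). ∎

For the diffusion filter, the upper and lower bounds meet.

**Corollary 1.** *Consider the diffusion filter with $T\ge n\ge16$, and let $0<\nu\le\infty$. Among all randomized maps $M\mapsto U$ that do not depend on $S$, preserve rank $n$ almost surely, and have distortion at most $\nu$, let $\epsilon^\star$ be the infimum of the budgets valid for every $M$. If*
$$a^2n(1+1/\nu)\le c\qquad\text{and}\qquad \exp(-n^{1/5})\le\delta\le c\,a^2n,$$
*then*
$$\epsilon^\star=\Theta\big(a\sqrt{n(1+1/\nu)}\big).$$
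*If instead $\delta=0$ and $\nu\ge1$, then $\epsilon^\star=\Theta(an)$. All implied constants are absolute.*

*Proof.* Here $\rho_*,\rho_1\le5a$ and $a\le\tau\le1/20$. For the first upper bound, use Theorem 3 with parameter $\min\{\nu,1\}/3$. A small enough $c$ ensures $e^\epsilon-1\le1$. The lower bound is Theorem 4(c) if $\nu\le1/200$, and Theorem 4(a) otherwise. The pure case follows from Theorem 2 with parameter $1$ and Theorem 4(b). ∎

The rank condition excludes trivial maps such as $U=0$, and every additive noise with a density satisfies it. The corollary shows that noise power beyond $\nu\approx1$ improves the budget by at most a constant factor.

### 3.1. Notes on Singular Matrices

Suppose that the symmetric filters $H(S)$ share a kernel, with projector $\Pi_0$. Then $\bar H(S)=H(S)+\Pi_0$ is invertible and $H(S)=(I-\Pi_0)\bar H(S)$. By post-processing, our upper bounds hold with the sensitivities of $\bar H$. For DC power flow on connected graphs, $H(S)=S^+$, and $R-I=(S'-S)S^+$ has rank one.

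If two adjacent filters have different kernels, then one range, say that of $H(S)$, is not contained in the other. For any $U$ with a density, the event that $y_1$ lies in the range of $H(S')$ has probability $0$ under $S$ and $1$ under $S'$. No guarantee with $\delta<1$ is then possible.

## 4. Numerical Evaluation

We evaluate the formulas for the example of [1], with $n=7$ and $H(S)=(I-0.01S)^{-1}$. No simulation is involved. We let $S$ range over adjacency matrices of simple graphs.

The graphs $K_7$ and $K_{3,4}$ force $q\ge1.21$ in (3). We may take $\rho_2=0.0108$ and $r=2$. For the empty graph and a single edge, $R$ has nontrivial eigenvalues $0.99$ and $1.01$, so the sum in (6) is at least $10^{-4}$. The table lists values of $\epsilon$, with $\delta=10^{-5}$ in the first three rows.

| Bound | $T=20$ | $T=10^6$ |
|---|---|---|
| Budget certified by [1], any $\Sigma$ | $>26$ | $>1.3\times10^6$ |
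| Upper bound (5), $\chi=1$, $M=0$, $\alpha=25$ | $\le0.74$ | $\le1.3\times10^4$ |
| Lower bound (6), every nondegenerate Gaussian input | $>0.0019$ | $>99$ |
| Theorem 2, any input, $\nu=0.1$, $\delta=0$ | $\le1.08$ | $\le1.08$ |

Theorem 3 concerns orders of growth. Its constants are not optimized, and we claim no numerical gain from it at this size.

## 5. Conclusion

Randomizing the inputs can protect a GSO over an unlimited horizon, although nondegenerate Gaussian inputs cannot. One matrix $t$ mask gives pure DP. For diffusion filters, a layered mask attains the optimal trade-off between approximate DP and distortion in the range of Corollary 1. The price is an error that does not average out over time, since every sample uses the same mask.

We have not determined the optimum for $0<\delta<\exp(-n^{1/5})$, for pure DP at small distortion, or for $T\ll n$ at large distortion. Our results also do not cover the nonlinear AC model of [6, 7].

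## References

[1] A. Campbell, A. Scaglione, H. Liu, V. Elvira, S. Peisert, and D. Arnold, "Differential privacy of network parameters from a system identification perspective," arXiv:2509.20460, 2025.

[2] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[3] R. Shafipour, S. Segarra, A. G. Marques, and G. Mateos, "Identifying the topology of undirected networks from diffused non-stationary graph signals," *IEEE Open J. Signal Process.*, 2021.

[4] V. Katewa, A. Chakrabortty, and V. Gupta, "Differential privacy for network identification," *IEEE Trans. Control Netw. Syst.*, 2020.

[5] G. Bottegal, F. Farokhi, and I. Shames, "Preserving privacy of finite impulse response systems," *IEEE Control Syst. Lett.*, 2017.

[6] A. Campbell, C. Zhang, A. Scaglione, E. Kerr, M. Chesler, and S. Peisert, "Differentially private synthetic voltage phasor release for distribution grids," arXiv:2605.02390, 2026.

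[7] A. Campbell, C. Zhang, A. Scaglione, and S. Peisert, "Differentially private synthetic voltage phasor release via power-flow propagation of loads," arXiv:2612.17654, 2026.

[8] Y. Wei, Y. Lu, M. Magdon-Ismail, and V. Zikas, "The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning," arXiv:2309.01243, 2023.

[9] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, and F. Zhang, "Privately estimating a Gaussian: Efficient, robust, and optimal," in *STOC*, 2023.

[10] H. Ashtiani and C. Liaw, "Private and polynomial time algorithms for learning Gaussians and beyond," in *COLT*, 2022.

[11] P. K. Kothari, P. Manurangsi, and A. Velingker, "Private robust estimation by stabilizing convex relaxations," in *COLT*, 2022.

[12] B. Ghazi, R. Kumar, and P. Manurangsi, "On avoiding the union bound when answering multiple differentially private queries," in *COLT*, 2021.

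[13] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, 1963.

[14] I. Mironov, "Rényi differential privacy," in *IEEE CSF*, 2017.

[15] M. Gil, F. Alajaji, and T. Linder, "Rényi divergence measures for commonly used univariate continuous distributions," *Information Sciences*, 2013.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*, Chapman & Hall/CRC, 2000.

[18] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, 2005.

[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[20] Y. Chikuse, "The matrix angular central Gaussian distribution," *J. Multivariate Anal.*, 1990.

[21] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *ICML*, 2015.
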